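# How Long RCC Can Track a Ring FSA, with Arbitrary Discrete Transfer Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ring (1998) argued that a Recurrent Cascade Correlation (RCC) network whose units take $k$ values must eventually lose track of a ring-shaped finite-state automaton (FSA) with $k+1$ states. This paper determines how long the failure can be postponed, for rings of any size $n>k\ge2$. If $(n,k)\ne(4,3)$ and $T$ is at least a fixed power of $n$, the least number of deterministic $k$-valued units that track the ring on all inputs of length at most $T$ is

$$\Theta\!\left(\frac{(n-k)\,\log T}{\log\min(k,\;n-k+1)}\right).$$

The constants are absolute and the transfer functions are arbitrary. The excluded case is a real exception, also to the original theorem: four three-valued units track the four-state ring forever.

## 1 Introduction

An RCC network (Fahlman, 1991) is a sequence of units, each of which sees the current input, its own previous value, and the current values of the units below it:

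$$V_j(t)=f_j\big(i(t),\,V_j(t-1),\,V_{j-1}(t),\dots,V_1(t)\big),\qquad 1\le j\le N. \tag{1}$$

Following Ring (1998), a unit with at most $k$ values and an arbitrary transfer function $f_j$ is called a $DRU^k$. The initial values are fixed. The list of all current values is the network's *configuration*.

The ring automaton $RF^n$ has states $\Omega=\{0,\dots,n-1\}$ and starts at $0$. Input $i\in\Omega$ exchanges states $i$ and $i+1 \pmod n$ and fixes the others. A network *tracks* the ring for $T$ steps if, after every nonempty string of length at most $T$, its configuration and current input determine the ring's state. Let $N(n,k,T)$ be the least number of $DRU^k$'s that can do this.

One unit suffices when $k\ge n$. The question here is what each missing value costs when $k<n$. Throughout,

$$n>k\ge2,\qquad d=n-k,\qquad \kappa=\min(k,d+1).$$

The answer (Theorem 3) is that, for $(n,k)\neq(4,3)$ and $T$ at least a fixed power of $n$,

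$$N(n,k,T)=\Theta\!\left(\frac{d\log T}{\log\kappa}\right). \tag{2}$$

Two cases show what this means, under the same restrictions.

- If one value is missing, as in Ring's setting, $\Theta(\log T)$ units are needed *whatever $k$ is*. The network has $k^N$ configurations, yet it fails within $k^{O(1)}2^{O(N)}$ steps.
- If $k\le n/2$, the smallest network has $k^N=T^{\Theta(n)}$ possible configurations, although the automaton has only $n$ states.

## 2 Existing Proofs

Giles et al. (1995) and Kremer (1996) found automata that sigmoid and threshold RCC networks cannot represent, and Ring (1998) considered arbitrary discrete units. Outside the case $(4,3)$, his conclusion also follows from the theory of Krohn and Rhodes (1965), since $S_n$ then has a simple divisor that does not divide $S_k$. Knorozova and Ronca (2024) and Nowak et al. (2026) develop this algebraic view for recurrent networks.

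These results concern unbounded time. I know of no earlier determination of $N(n,k,T)$, but standard arguments give two bounds. Inequivalent machines with $k^N$ and $n$ states disagree within $k^N+n$ steps (Moore, 1956). In the other direction, one can multiply permutations along a binary tree, as in the shortcuts of Liu et al. (2023), storing a constant number of permutations per level. For $(n,k)\ne(4,3)$ and $T>n$ this gives

$$\log_k(T-n)\;\le\;N(n,k,T)\;=\;O(n\log_k n\cdot\log T).$$

Equation 2 closes this gap. For binary units it raises the lower bound by a factor of order $n$ and reduces the upper bound by a factor of order $\log n$. For $k=n-1$ the factors are $\log n$ and $n$.

Several tools are borrowed. Storing a state by its rank among the states not yet excluded is classical in cascade decomposition (Zeiger, 1967). Lemma 4 uses Bochert's (1889) construction of 3-cycles, which Helfgott and Seress (2014) also apply to dense sets. Obtaining approximate invariance from stalled growth is familiar from Kaimanovich and Vershik (1983) and Sanders (2010).

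The closest group-theoretic work is that of Keevash and Lifshitz (2023). They show that a bounded power of a symmetric subset of $A_n$ of density at least $\exp(-n^{1-\delta})$ contains a large pointwise stabilizer. Lemma 3 is a weaker variant for several different sets, proved by a density increment and the dimension argument of Gowers (2008). The present problem, however, requires densities as low as $n^{-cn}$. There the corresponding statement about sets is false, as the even elements of $S_{n/2}\times S_{n/2}$ show. Lemma 5 removes this obstacle by using the order of the units.

## 3 Details of the Construction

Think of a *token* as being placed on a state at some time and moved by the subsequent inputs. If lower units follow $d$ distinct tokens, any other token has only $k$ possible positions, so one $DRU^k$ can follow it. The construction applies this observation recursively.

The lowest $\lceil\log_k(T+1)\rceil$ units form a clock. Each adds one modulo $k$ exactly when all lower clock units currently show zero. All other units may therefore use the time $t$.

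Divide the times $1,2,\dots$ into consecutive *$\ell$-periods* of length $(d+1)^\ell$. The *$\ell$-markers* are the $d$ tokens placed on $0,\dots,d-1$ just before the current $\ell$-period began. A set of units *supplies* them if its current values and the current input determine the position of each. The $0$-markers are supplied by the input alone.

**Lemma 1** *Suppose lower units supply the $\ell$-markers and, at the first step of each $\ell$-period, specify a state $p$. Then a register of $3\lceil\log_k n\rceil+1$ further units can follow, throughout the period, the token placed on $p$ just before it began. The register can also display the position it reported one step earlier.*

**Proof:** The first $\lceil\log_k n\rceil$ units copy $p$ at the first step and then hold it. If $p<d$, the token is a marker and its position is known.

Otherwise the next unit stores the token's rank among the $k$ unmarked states. At the first step, this rank is determined by $p$ and the input. At a later step, undoing the current exchange gives the previous positions of the markers. The unit's previous value then gives the token's previous position, and hence its new position and rank.

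The remaining units form two banks of $\lceil\log_k n\rceil$ units. One copies the token's position at even times and holds at odd times, and the other does the reverse. ∎

**Theorem 1** *For all $n>k\ge2$ and $T\ge2$,*

$$N(n,k,T)\le\lceil\log_k(T+1)\rceil+2d\,\big(3\lceil\log_k n\rceil+1\big)\,\lceil\log_{d+1}T\rceil .$$

**Proof:** Above units supplying the $\ell$-markers, stack $2d$ registers, numbered upward from $0$. Number the $\ell$-periods within each $(\ell+1)$-period $0,\dots,d$.

At the start of period $0$, give register $x$ the state $x$, for each $x<d$. At the start of every later period, give each register $y\ge1$ the position that register $y-1$ reported one step earlier. All unspecified states are $0$.

During period $i$, the token that began on $x$ is then followed by register $x+i\le2d-1$. So these registers supply the $(\ell+1)$-markers. After $\lceil\log_{d+1}T\rceil$ repetitions, the first period covers all $T$ steps, and marker $0$ is the state of the ring. ∎

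Each token reuses the register just vacated by the token above it. This is why $2d$ registers multiply the tracking time by $d+1$ rather than by two.

## 4 Details of the Lower Bound

The aim is to show that a group of about $d\log_k n$ units can multiply the tracking time by at most $(2d)^{O(1)}$. Lemmas 2–6 show that $r$ units with $n$ values can be made to forget everything except the positions of $O(r)$ tokens. Lemmas 7 and 8 use $k<n$ to make them forget those tokens too.

Let $G=A_n$ act on $\Omega$ from the right. The *density* of $A\subseteq G$ is $|A|/|G|$. Write $G_F$ for the pointwise stabilizer of $F\subseteq\Omega$. An *$s$-coset* is a coset of some $G_F$ with $|F|\le s$. Left and right need not be distinguished, since

$$aG_F=G_{Fa^{-1}}\,a. \tag{3}$$

A *cascade* is a sequence of units that reads letters from $G$. Each unit's new value is any function of the time, the letter, and the old values of itself and the lower units. A *node* is a time together with a configuration. The product of a word $u$ is written $\varphi(u)$.

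From a node $q$, the cascade *confuses* $P\subseteq G$ in $m$ steps if there is a single node $q'$ such that every element of $P$ is the product of a word of length $m$ leading from $q$ to $q'$. Three facts will be used freely.

- If $P$ is confused from $q$ to $q'$, and $P'$ is confused from $q'$, then $PP'$ is confused from $q$.
- The number of steps can be increased by appending the identity letter.
- A cascade with at most $K$ configurations confuses, from any node, a set of density at least $1/K$ in one step.

In Lemmas 3–7, $n$ exceeds a sufficiently large absolute constant $n_0$. Logarithms are natural.

**Lemma 2** *If from every node a cascade confuses more than half of some $s$-coset in $\tau$ steps, then from every node it confuses a $2s$-coset in $2\tau$ steps.*

**Proof:** Take successive confused sets $P$ and $P'$, containing more than half of $aG_E$ and $G_Fb$ respectively. Put $H=G_{E\cup F}$. By averaging, they contain more than half of some $a'H$ and some $Hb'$. Two subsets of a finite group, each containing more than half of it, have the whole group as their product. Hence $PP'\supseteq a'Hb'$. ∎

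**Lemma 3** *A cascade of $r$ units with at most $n$ values each, where $1\le r\le n^{0.01}$, confuses an $8r$-coset from every node in $O(r)$ steps.*

**Proof:** Let $m=6r+2$, $\gamma=n^{-1/4}$ and $\ell=\lceil n^{1/20}\rceil$. Take successive one-step confused sets $P_1,\dots,P_m$, each of density at least $n^{-r}$. For $F\subseteq\Omega$ and $h_0,\dots,h_m\in G$, put

$$B_t=h_{t-1}P_th_t^{-1}\cap G_F,\qquad \beta_t=|B_t|/|G_F|.$$

Choose $F$ and the $h_t$ to maximize $(1+\gamma)^{-|F|}\prod_t\beta_t$. The maximum is at least $n^{-rm}$. Therefore $|F|\le n^{1/3}$, every $\beta_t$ is at least $n^{-rm}$, and some $\beta_t$ is at least $n^{-r}$.

Let $K$ be the number of $\ell$-tuples of distinct points outside $F$. For any two such tuples $x,y$ and any $i$,

$$\Pr_{b\in B_i}[xb=y]\le(1+\gamma)^\ell/K. \tag{4}$$

Suppose not. Set $x_{i-1}=x$ and $x_i=y$. Extend in both directions to tuples $x_0,\dots,x_m$ such that at least a fraction $1/K$ of each $B_t$ sends $x_{t-1}$ to $x_t$. Choose $c_t\in G_F$ with $x_0c_t=x_t$. Now add the entries of $x_0$ to $F$ and replace each $h_t$ by $c_th_t$. The new $B_t$ is

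$$c_{t-1}\{b\in B_t:x_{t-1}b=x_t\}\,c_t^{-1},$$

and $|G_F|$ is divided by $K$. No $\beta_t$ decreases, and $\beta_i$ grows by more than $(1+\gamma)^\ell$. This contradicts maximality.

Next, every nontrivial irreducible unitary representation $\sigma$ of $G_F$ satisfies

$$\big\|\mathbb E_{b\in B_i}\,\sigma(b)\big\|_{\rm op}^2\le n^{-1/6}. \tag{5}$$

Suppose first that $\sigma$ occurs in the action on $\ell$-tuples. The probabilities in (4) form a doubly stochastic matrix whose squared entries sum to at most $(1+\gamma)^\ell$. The constant vector accounts for $1$ of this sum, leaving at most $(1+\gamma)^\ell-1\le n^{-1/6}$.

Suppose instead that $\sigma$ does not occur. Put $n'=n-|F|$. Then $\sigma$ is a constituent, of at least half the dimension, of the restriction of an irreducible representation of $S_{n'}$ whose Young diagram has first row at least as long as its first column. That row has at least $\sqrt{n'}\ge2\ell$ cells, and by Young's rule more than $\ell$ cells lie below it. So there is a subdiagram with $2\ell$ cells in its first row and $\ell$ below. It has at least $\binom{2\ell}{\ell}$ standard tableaux: put $1,\dots,\ell$ in the first row and choose any $\ell$ of the other numbers to go below. Thus $\dim\sigma\ge2^{\ell-1}$. Plancherel's identity,

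$$\sum_\sigma\dim\sigma\,\big\|\mathbb E_{b\in B_i}\,\sigma(b)\big\|_{\rm HS}^2=1/\beta_i,$$

now bounds the left side of (5) by $n^{rm}2^{1-\ell}\le n^{-1/6}$.

Multiply independent uniform elements of $B_1,\dots,B_m$. Apply Plancherel's identity to a factor with $\beta_t\ge n^{-r}$ and (5) to the others. The $\chi^2$-divergence of the product from the uniform law on $G_F$ is at most $n^rn^{-(m-1)/6}<1$, so its support is more than half of $G_F$. By Lemma 2, a $2n^{1/3}$-coset is confused from every node in $2m$ steps.

It remains to reduce $2n^{1/3}$ to $8r$. Confuse in succession such a coset $G_Eh$, a set $A$ of density at least $n^{-r}$, and another such coset $G_Fg$. For uniform $a\in G$,

$$\Pr\big[|Eha\cap F|\ge4r\big]\le(|E||F|/n)^{4r}<n^{-r}.$$

So for some $a\in A$, the set $F'=F(ha)^{-1}$ meets $E$ in fewer than $4r$ points. By (3), $G_EG_{F'}hag$ is confused.

Any element of $G_{E\cap F'}$ that sends $E\setminus F'$ outside $F'$ agrees on $E$ with an element of $G_{F'}$, and therefore lies in $G_EG_{F'}$. Such elements form a fraction $1-O(n^{-1/3})$ of $G_{E\cap F'}$. A second application of Lemma 2 finishes the proof. ∎

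Larger $r$ needs a different method. A *length* is a nonnegative function on $G$ with $\|1\|=0$, $\|g^{-1}\|=\|g\|$ and $\|gh\|\le\|g\|+\|h\|$. Let $Y(\theta)$ be the group generated by the 3-cycles of length at most $\theta$, and let $\Pi(\theta)$ be its partition of $\Omega$ into orbits. As for any group generated by 3-cycles, $Y(\theta)$ is the product of the alternating groups on these blocks. Call a block *small* if it has at most $n^{3/4}$ points, and *large* otherwise.

**Lemma 4** *For any length and any $\theta$, every element of $Y(\theta)$ has length at most $n^4\theta$. Moreover, for each $\eta>0$ there is a $\theta\in[4\eta,3n\eta]$ such that:*

*(a) Every element of length at most $\eta$ permutes the blocks of $\Pi(\theta)$.*

*(b) If $\|ab^{-1}\|\le\eta$ for all $a,b$ in a set $A$ of density at least $n^{-\rho}$, where $\rho\ge\sqrt n$, then at most $40\rho$ points lie in small blocks of $\Pi(\theta)$.*

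**Proof:** A generating 3-cycle can be conjugated onto any triple in its block by a word of fewer than $\binom n3$ generators. So every 3-cycle in $Y(\theta)$ has length at most $n^3\theta$. Every element of $Y(\theta)$ is a product of at most $n$ of them.

The partitions $\Pi(4\eta),\Pi(6\eta),\dots$ grow coarser, so $\Pi(\theta)=\Pi(\theta+2\eta)$ for some $\theta$ in the stated range. If $\|g\|\le\eta$, conjugation by $g$ adds at most $2\eta$ to a length. Then $\Pi(\theta)g$ refines $\Pi(\theta)$ and has equally many blocks, which proves (a).

For (b), let $S=\{g:\|g\|\le\eta\}$ and $t=\lceil3\rho\rceil$, so that $t!/2>n^\rho$. For any $t$ points, two elements of $A$ lie in the same right coset of the alternating group on those points. Hence every $t$-set supports a nonidentity element of $S$.

Given a set $Z$ of $2t$ points, choose a maximal $\Delta\subseteq Z$ supporting no such element. Then $|\Delta|<t$, so $Z\setminus\Delta$ supports some $g\in S$ that moves a point $p$. By maximality, $\Delta\cup\{p\}$ supports some $h\in S$ that moves $p$. The supports of $g$ and $h$ meet only in $p$, so their commutator is a 3-cycle in $Z$ of length at most $4\eta$. It follows that $\Pi(\theta)$ has fewer than $2t$ blocks.

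By (a), $|A|\le|S|\le n^{2t}\prod_B|B|!$, the product being over blocks. If $z$ points lie in small blocks, then

$$n^{z/5}\le\frac{(n/e)^z}{n^{3z/4}}\le\frac{n!}{\prod_B|B|!}\le2n^{\rho+2t}\le n^{8\rho}.$$

Thus $z\le40\rho$. ∎

A subset of $\Omega$ can be stored in $O(n/\log n)$ units with $n$ values. The next lemma implies that *following* a subset of size about $n/2$ for a long time takes $\Omega(n)$ of them.

**Lemma 5** *Consider a cascade of $r\le n$ units with at most $n$ values each. Put $\rho=\max(r,n^{0.8})$ and $M=n^{21}$. Let $\Pi$ be an unordered partition of $\Omega$. Suppose that, for words $u$ of length at most $M$ read from a node $q$, the node reached determines $\Pi\varphi(u)$. Then every union $X$ of nonsingleton blocks of $\Pi$ satisfies*

$$\min(|X|,\,n-|X|)\le241\rho.$$

**Proof:** Starting at $q$, feed the cascade independent uniform letters $g_1,g_2,\dots$, and put $\pi_m=g_1\cdots g_m$. Let $Q^j_m$ be the configuration of the first $j$ units after $m$ letters, and let $\mu^j_m$ be the conditional law of $\pi_m$ given $Q^j_m$. For $m\ge1$, the law $\mu^0_m$ is uniform. Write $\mu g$ for the right translate of a law $\mu$.

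Since $Q^j_{m+1}$ is a function of $Q^j_m$ and $g_{m+1}$,

$$H(\pi_{m+1}\mid Q^j_{m+1})-H(\pi_m\mid Q^j_m)=\mathbb E\,\mathrm{KL}\big(\mu^j_mg_{m+1}\,\big\|\,\mu^j_{m+1}\big)\ge0.$$

Summed over $j\le r$ and $1\le m<M$, these increments total at most $n^3$. Put $\varepsilon=n^{-8}$. By the inequalities of Pinsker and Cauchy–Schwarz, there is an $m$ for which

$$D=\sum_{j=0}^r\big\|\mu^j_mg_{m+1}-\mu^j_{m+1}\big\|_1$$

has expectation at most $\sqrt{2n^4/(M-1)}\le\varepsilon/16$. Fix this $m$ and drop it from the notation.

Define lengths

$$\|g\|_j=\sum_{i=0}^j\|\mu^ig-\mu^i\|_1,$$

and let $Y_j$ and $\Pi_j$ be their groups and partitions at threshold $3n\varepsilon$. Both are determined by $Q^j$. Also $\Pi_0=\{\Omega\}$, and $\Pi_j$ refines $\Pi_{j-1}$. Put $Z=X\pi$. Three properties of this random chain are needed.

*(i) With probability at least $3/4$, at most $80\rho$ points lie in small blocks of $\Pi_r$.*

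With that probability, $\mathbb E[D\mid Q^r]\le\varepsilon/4$. At least half of the possible next letters then give $D\le\varepsilon/2$. Among these, a set $A$ of density at least $n^{-r}/2\ge n^{-2\rho}$ leads to a single node. For $a,b\in A$, the triangle inequality gives $\|ab^{-1}\|_r\le\varepsilon$. Lemma 4(b) now gives the bound for a partition that refines $\Pi_r$, and hence for $\Pi_r$.

*(ii) With probability at least $1/2$, for every $j$ and all blocks $B'\in\Pi_j$ and $B\in\Pi_{j-1}$ with $B'\subseteq B$, the discrepancy*

$$\delta(B')=|Z\cap B'|-|B'|\,|Z\cap B|/|B|$$

*has absolute value at most $\sqrt n\log n$.*

Condition on $Q^{j-1}$. Unit $j$ has at most $n$ values, so there are at most $n^2$ candidates for $B'$. By Lemma 4, the law of $\pi$ is within $3n^{-3}$, in $\ell_1$, of the law of $\pi y$, where $y$ is independent and uniform in $Y_{j-1}$. Given $\pi$, the set $X\pi y\cap B$ is a uniform subset of $B$ of fixed size. Hoeffding's (1963) inequality for sampling without replacement bounds the failure probability for each candidate by $2e^{-2\log^2n}$. The total over all $j$ is at most $n(3n^{-3}+2n^2e^{-2\log^2n})<1/2$.

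*(iii) $Z$ is a union of blocks of $\Pi_r$.*

If a 3-cycle $c$ has $\|c\|_r\le3n\varepsilon<2$, the supports of $\mu^r$ and $\mu^rc$ intersect. By hypothesis, every element in the support of $\mu^r$ sends $\Pi$ to $\Pi\pi$. Hence $c$ permutes the blocks of $\Pi\pi$. Such a 3-cycle either lies inside one block or permutes three singleton blocks. In both cases it preserves $Z$.

Fix an outcome with all three properties. Put $\psi(B)=\min(|B\cap Z|,|B\setminus Z|)$, and let $\Psi_j$ be the sum of $\psi$ over the large blocks of $\Pi_j$. Then $\Psi_0=\min(|X|,n-|X|)$, and $\Psi_r=0$ by (iii).

Suppose a large block $B$ of $\Pi_{j-1}$ splits into $B_0,B_1,\dots$, with $B_0$ largest. We have $\psi(B_i)\ge|B_i|\psi(B)/|B|-|\delta(B_i)|$, and the discrepancies sum to zero. Therefore

$$\psi(B)\le\sum_{i\ge0}\psi(B_i)+2\sum_{i\ge1}|\delta(B_i)|.$$

A small piece $B_i$ thus contributes at most $3|B_i|$ to $\Psi_{j-1}-\Psi_j$. Over the whole chain, the small pieces cut from large blocks are disjoint, and by (i) their total size is at most $80\rho$.

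A large piece with $i\ge1$ contributes at most $2\sqrt n\log n$, by (ii). The large blocks of the chain form a tree whose leaves are disjoint large sets, and the number of such pieces is one less than the number of leaves. So there are fewer than $n^{1/4}$ of them. Altogether,

$$\Psi_0\le240\rho+2n^{3/4}\log n\le241\rho.\qquad∎$$

**Lemma 6** *There is an absolute integer $C_1$ such that every cascade of $r\ge1$ units with at most $n$ values each confuses a $C_1r$-coset, from every node, in $(2r)^{C_1}$ steps.*

**Proof:** Lemma 3 covers $r\le n^{0.01}$. If $r\ge n/1000$, a single permutation is a suitable coset. In the remaining range, $n^{O(1)}$ steps are allowed. Take $\rho$ and $M$ as in Lemma 5, so that $\rho\le n/1000$, and put $\eta=n^{-6}$.

Let $p(m)$ be the largest size of a set confused in $m$ steps from the given node. This is nondecreasing, and $n^{-r}|G|\le p(m)\le|G|$ for $m\ge1$. So some $m\le n^{O(1)}$ satisfies

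$$p(m+M)\le(1+\eta/2)\,p(m).$$

Let $P$ attain $p(m)$, ending at the node $q$, and define the length $\|g\|=|Pg\,\triangle\,P|/|P|$.

If words $u,u'$ of at most $M$ letters lead from $q$ to the same node, then $P\varphi(u)\cup P\varphi(u')$ is confused. Hence $\|\varphi(u)\varphi(u')^{-1}\|\le\eta$. Take $\Pi=\Pi(\theta)$ from Lemma 4. By part (a), it satisfies the hypothesis of Lemma 5. By part (b), applied to a set confused from $q$ in one step, it has at most $40\rho$ singletons.

If every block had at most $241\rho$ points, some union of nonsingleton blocks would have size in $(241\rho,482\rho]$, contrary to Lemma 5. So some block is bigger, and by Lemma 5 its complement $F$ has $|F|\le241\rho$.

If $r\ge n^{0.8}$, this says $|F|\le241r$. Otherwise $|F|\le n^{0.9}$. The node reached from $q$ by a letter $g$ determines $Fg$, so $n^r\ge\binom n{|F|}\ge n^{|F|/10}$, and $|F|\le10r$.

Finally, every $g\in G_F$ has $\|g\|\le n^4\theta\le3/n$, so $|Pg\cap P|>|P|/2$. Averaging over $g$ gives an $a\in P$ such that $P$ contains more than half of $aG_F$. Apply Lemma 2. ∎

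Now return to $k$-valued units. Put $\nu=\lfloor\log_k n\rfloor$, and note that $1\le\nu\le d+1$. Choose parameters as follows:

$$\begin{cases}r=\lfloor d/(10C_1)\rfloor,\quad R=r\nu&\text{if }d\ge10C_1,\\ r=R=1&\text{otherwise.}\end{cases}$$

Put $s=C_1r$ and $\tau=(2r)^{C_1}$. In both cases $s\le n/10$.

Consider a cascade of at most $R$ units with $k$ values. Any $\nu$ consecutive units can be regarded as one unit with at most $n$ values, so Lemma 6 applies to every initial segment. For each $j$ and each node $q$ of the first $j$ units, *designate* an $s$-coset $G_{F_j(q)}\,g$ that these units confuse in $\tau$ steps, together with words realizing it. For $j=0$, designate $G$, with $F_0=\emptyset$. A position $p$ is *free at level $j$* if $p\notin F_j(q)$, where $q$ is the current node of the first $j$ units.

The next proof starts from Ring's observation that two states must share a value, and enlarges that ambiguity in two further stages.

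**Lemma 7** *From any node of this cascade, any given token can be brought to a position that is free at the top level by a word of length at most $3R\tau$.*

**Proof:** Every position is free at level $0$. It suffices to pass from level $j-1$ to level $j$ in $3\tau$ steps.

Let the token be free at level $j-1$. Follow three successive designated cosets $G_{E_1}g_1$, $G_{E_2}g_2$, $G_{E_3}g_3$ of the first $j-1$ units. The nodes of these units at the ends of the three stages do not depend on which designated words are used. Put

$$\Omega_1=\Omega\setminus(E_1g_1\cup E_2\cup E_3g_2^{-1}),\qquad \Omega_2=\Omega_1g_2,\qquad \Omega_3=\Omega_2g_3.$$

These sets have a common size $n'\ge0.7n$. Also $n'>k$, because either $3s<d$, or $j=1$ and all the $E_i$ are empty.

The first stage can send the token to any point of $\Omega_1$. For $i=1,2$, stage $i+1$ can send any subset of $\Omega_i$ onto any subset of $\Omega_{i+1}$ of the same size.

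Let $W_i(v)\subseteq\Omega_i$ be the set of token positions that can occur after stage $i$ together with the value $v$ of unit $j$. Put $w_i=\max_v|W_i(v)|$. Since $n'>k$, we have $w_1\ge2$. Histories that share a value of unit $j$ still share one after the same further word. So for $w\le w_i$, every $w$-subset of $\Omega_{i+1}$ lies in some $W_{i+1}(v)$, and

$$k\binom{w_{i+1}}{w}\ge\binom{n'}{w}.$$

Taking $i=1$ and $w=2$ gives $w_2\ge\sqrt{n'}$. Taking $i=2$ and $w=w_2$ gives

$$w_3\ge n'k^{-1/w_2}\ge n'\exp\!\big(-\log n'/\sqrt{n'}\big)>n'/3>s.$$

Thus one node of the first $j$ units occurs with more than $s$ token positions. One of these is free at level $j$. Choose a word that produces it. ∎

**Lemma 8** *There are absolute constants $c,C_2>0$ with the following property. For all $n>k\ge2$ with $(n,k)\ne(4,3)$, there is an integer $R\ge c\,d\log_k n$ such that every cascade of at most $R$ units with $k$ values confuses all of $G$, from every node, in at most $(2d)^{C_2}$ steps.*

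**Proof:** First let $n>n_0$, and take $R$ as above. Suppose $Ph$ has been confused, and let $y\in\Omega$. Steer the token at position $yh$ by Lemma 7, and then use the top-level designated coset. By (3), this confuses a set

$$P\,G_F\,h',\qquad |F|\le s,\quad y\notin F.$$

Call this a *move on $y$*. It takes at most $(3R+1)\tau$ steps.

Begin by confusing some $G_Eh$ with $|E|\le s$. Given $x\in E$, put $E'=E\setminus\{x\}$. Make a move on $x$, which appends a factor $G_F$. Then, for each $y\in F\setminus E$, make a move on $y$, which appends a factor $G_{F_y}$. We claim that

$$G_E\,G_F\prod_{y\in F\setminus E}G_{F_y}\;\supseteq\;G_{E'}.$$

Let $g\in G_{E'}$ and $y=xg$. It suffices to find an element $b$ of $G_F\prod G_{F_y}$ that fixes $E'$ pointwise and sends $x$ to $y$, for then $gb^{-1}\in G_E$. If $y\notin F$, take $b$ in $G_{F\cup E'}$. Otherwise $y\in F\setminus E$. Choose $z\notin E\cup F\cup F_y$, send $x$ to $z$ within $G_{F\cup E'}$, and send $z$ to $y$ within $G_{F_y\cup E'}$. This proves the claim.

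At most $s(s+1)$ moves therefore empty $E$. Since $s=O(d)$, $R\le d(d+1)$ and $\tau\le(2d)^{C_1}$, the total number of steps is $(2d)^{O(1)}$.

Now let $n\le n_0$, and take $R=1$. Because $(n,k)\ne(4,3)$, the group $G$ has no proper subgroup of index at most $k$. Extend a nonempty confused set $P$ by a one-step set $A$ of density at least $1/k$. If $|PA|=|P|$, the right stabilizer of $P$ contains $AA^{-1}$. It then has index at most $k$, which forces $P=G$. So $G$ is confused within $n_0!$ steps.

In every case $R=\Omega(d\log_k n)$, since $d$ and $\log_k n<d+2$ are bounded whenever $R$ was simply set to $1$. ∎

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $n>k\ge2$ and $(n,k)\ne(4,3)$. For every RCC network of $N$ $DRU^k$'s, there is an*

$$L\le n^C\kappa^{CN/d}$$

*and a single configuration that is reached by strings of length $L$ inducing every even permutation of $RF^n$. In particular, the network cannot track the ring for $L+1$ steps. This holds even if the transfer functions depend on the time.*

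**Proof:** Cut the network into $\lceil N/R\rceil$ consecutive segments of at most $R$ units, and put $\Lambda=(2d)^{C_2}$. We prove the following by induction on $i$. From any time and any configuration of the first $i$ segments, there are strings of a common length at most $n^2\Lambda^i$, one inducing each $g\in G$, that leave these segments in a common configuration.

For $i=0$, every even permutation is the product of an even number, at most $\binom n2$, of adjacent exchanges. Pad with copies of $00$ to length $n(n-1)$.

For the inductive step, apply the hypothesis repeatedly, each time from the time and configuration just reached. This gives strings $u_{m,g}$, for $m\ge1$ and $g\in G$. In any concatenation $u_{1,g_1}u_{2,g_2}\cdots$, the trajectory of the first $i$ segments during the $m$-th string depends only on $m$ and $g_m$. Segment $i+1$, observed at the ends of these strings, is therefore a cascade reading $g_1,g_2,\dots$. By Lemma 8 it confuses $G$ within $\Lambda$ letters, which completes the induction.

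Thus $L\le n^2(2d)^{C_2(1+N/R)}$. Since $\max(k,d+1)\le n$,

$$\frac{\log(2d)}{R}\le\frac{2\log(d+1)\log k}{c\,d\log n}\le\frac{2\log\kappa}{c\,d},$$

and the stated bound follows.

As $G$ is transitive, the final configuration occurs in all $n$ states of the ring. Append the same input to all the strings. The configurations and current inputs then agree, while the ring may still be in any state. ∎

**Theorem 3** *There are absolute constants $c',C'>0$ such that, whenever $n>k\ge2$, $(n,k)\ne(4,3)$ and $T\ge n^{C'}$,*

$$c'\,\frac{(n-k)\log T}{\log\min(k,n-k+1)}\;\le\;N(n,k,T)\;\le\;C'\,\frac{(n-k)\log T}{\log\min(k,n-k+1)}.$$

**Proof:** By Theorem 2, tracking for $T\ge n^{2C}$ steps requires $\sqrt T\le\kappa^{CN/d}$. This is the lower bound. The upper bound follows from Theorem 1, because $n=k+d\le\max(k,d+1)^2$ gives

$$\frac{\log n}{\log k\,\log(d+1)}\le\frac2{\log\kappa}.\qquad∎$$

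## 5 The Ring of Four States

The case $(n,k)=(4,3)$ must be excluded. Krohn–Rhodes theory predicts this, since $S_4$ is solvable, and the network is easy to write down.

Identify the four states with the row vectors of $\mathbb F_2^2$. Every permutation of them is affine. Write the product of the inputs so far as $x\mapsto(x+c)M$, and input $i$ as $x\mapsto xM_i+b_i$. The update is

$$M'=MM_i,\qquad c'=c+b_i(M')^{-1}.$$

Two units hold the rows of $M$. Each row is one of three nonzero vectors and is updated on its own. Above them, two binary units hold the coordinates of $c$. All four units have the form (1), and the state of the ring is $cM$. Hence $N(4,3,T)\le4$ for every $T$.

Theorem 1 of Ring (1998) therefore fails at $k=3$. Its inductive step treats lower units that distinguish no states of the ring as useless to the units above. Here every value of $M$ is compatible with all four states, yet $M$ is exactly what the upper units need. Theorem 2 confirms Ring's conclusion for every other $k\ge2$.

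## 6 Conclusion

Apart from one exceptional pair, and for horizons beyond a fixed power of $n$, tracking the $n$-state ring with $k$-valued units costs $\Theta(d/\log\kappa)$ units per doubling of the horizon. A clock and a stack of registers that pass tokens upward achieve this rate. No choice of transfer functions improves on it by more than a constant factor. In particular, the lower bound covers every transfer function whose output is rounded to $p$ bits, with $k=2^p<n$.

The result concerns deterministic units and worst-case inputs, and the constants in the lower bound are large. The corresponding rates for random inputs and for stochastic units are not determined here.
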